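# A SHORT CONVERGENCE PROOF FOR A CLASS OF MINIMUM DELAY DISTRIBUTED ROUTING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem for the loopfree routing algorithms of Bertsekas, Gafni and Gallager. The theorem assumes smooth, increasing, convex link costs that grow without bound at capacity, a loopfree initial routing of finite cost, and bounded scaling matrices that are uniformly positive definite along the permitted directions. It asserts that, for every sufficiently small constant stepsize, the cost converges monotonically to its minimum and every limit routing is optimal. The proof rests on one estimate for the change in link flows, followed by an examination of two consecutive updates per destination. It treats the all-at-once and one-at-a-time versions together, and gives an explicit stepsize bound that does not involve the upper bound on the scaling matrices.

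## 1. Introduction

We consider the algorithms for minimum delay routing introduced by Bertsekas, Gafni and Gallager [2] as a generalization of Gallager's method [1]. Each node adjusts the fractions of its traffic sent to its neighbors by a scaled projection step, and a blocking rule prevents the formation of loops. The main theorem on this class is Proposition 2 of [2]. That paper omits the proof as too long and complex, and refers to Gafni's thesis [3].

Two features keep the theorem outside the standard theory of gradient projection. First, a node with little or no traffic can change its routing fractions by a large amount, however small the stepsize. Such a change may have no immediate effect on the cost and yet be necessary for later progress. Second, the blocking rule depends discontinuously on the routing and can exclude the best neighbor of a node.

Gallager's proof [1] bounds the second derivative of the cost between successive routings and then follows several iterations near a nonoptimal limit point. It applies to one choice of scaling and uses a different blocking rule. According to [2], the change of rule forces major changes in the proof. Xi and Yeh [4] obtain convergence for scaling matrices designed from upper bounds on the Hessian, and later work such as [5] relies on their analysis. We know of no proof for the whole class other than [3]. We have not been able to consult that thesis, so our comparison with it rests on the account in [2].

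The proof given here has two steps. In Section 3 we bound the change in link flows by the change in routing fractions, weighting each node by the *smaller* of its old and new traffic. The first order decrease of the cost carries the *product* of these two quantities, so descent follows at once. In Section 4 we find intervals of time during which the marginal delays are nearly constant. Within such an interval, one update removes all harmful blocking and the next shows that the routing is nearly optimal. We need no Hessian in the routing variables, no continuity property of the iteration, and no separate treatment of nodes without traffic.

Several ingredients are known, and we prove them again for completeness. Lemma 1 is the calculation behind the sufficient optimality condition of [1]; for Markov decision problems it is called the performance difference lemma [6]. Lemma 2 is Gallager's loopfreedom argument, in a form noted in Section 4 of [2]. Estimates like Lemma 3, weighted by the old traffic alone, are standard for Markov decision problems (see, e.g., [7, Lemma 14]). The smaller weight is suggested by coupling two policies as in [8]. Equation (17) is a perturbed form of Howard's policy improvement identity [9]. Our contribution is the use of the smaller weight to obtain descent, together with the two-update argument.

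## 2. The Class of Routing Algorithms

The network is a strongly connected directed graph with $N$ nodes and $L$ links, and $O(i)$ is the set of nodes $\ell$ such that $(i,\ell)$ is a link. Traffic for destination $j$ enters at node $i\ne j$ at rate $r_i(j)$. We assume throughout:

a) All inputs $r_i(j)$ are nonnegative.

b) The cost $D_{i\ell}$ of link $(i,\ell)$ is convex and twice continuously differentiable on $[0,C_{i\ell})$, where $0<C_{i\ell}\le\infty$. It satisfies $D'_{i\ell}>0$ on this interval and tends to infinity at $C_{i\ell}$.

The further assumption $D''_{i\ell}>0$ of [2] will not be needed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the sum of the absolute values of the coordinates. The destination index is usually suppressed. In a formula for destination $j$, the index $i$ ranges over nodes other than $j$. Summation over destinations is always shown by $\sum_j$.

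A *routing* $\phi$ specifies, for each destination $j$ and each $i\neq j$, a probability vector $\phi_i=(\phi_{i\ell})_{\ell\in O(i)}$. For a given destination, link $(i,\ell)$ is *used* if $\phi_{i\ell}>0$, and $m$ is *downstream* of $\ell$ if a path of used links leads from $\ell$ to $m$. Let $\Phi$ be the set of routings in which each destination is downstream of all other nodes. A routing is *loopfree* if, for each destination, the used links contain no directed cycle. Loopfree routings belong to $\Phi$.

For $\phi\in\Phi$ and a destination $j$, let $P(\phi)=[\phi_{i\ell}]_{i,\ell\ne j}$, with zeros for absent links, and let
$$Q(\phi)=(I-P(\phi))^{-1}=I+P(\phi)+P(\phi)^2+\cdots .$$
The entry $Q_{i\ell}$ is the expected number of visits to $\ell$ by a message that starts at $i$ and is forwarded at random according to $\phi$. Under a loopfree routing no node is visited twice, so
$$P^{N-1}=0,\qquad 0\le Q_{i\ell}\le 1,\qquad Q_{ii}=1. \tag{1}$$

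The node traffic $t$, the link flows $f$ and the total link flows $F$ are determined by
$$t=r+P(\phi)^Tt,\qquad f_{i\ell}=t_i\phi_{i\ell},\qquad F_{i\ell}=\sum_j f_{i\ell}(j), \tag{2}$$
with $f_{j\ell}(j)=0$. The problem is
$$\text{minimize } D(\phi)=\sum_{(i,\ell)}D_{i\ell}(F_{i\ell})\quad\text{subject to }\phi\in\Phi, \tag{3}$$
where $D(\phi)=\infty$ if some $F_{i\ell}\ge C_{i\ell}$.

For a loopfree routing of finite cost put $w_{i\ell}=D'_{i\ell}(F_{i\ell})$. For each destination $j$ define the marginal delays by
$$p_j=0,\qquad \delta_{i\ell}=w_{i\ell}+p_\ell,\qquad p_i=\sum_\ell\phi_{i\ell}\delta_{i\ell}. \tag{4}$$
Since $I-P$ has the nonnegative inverse $Q$, these equations have a unique solution, and $p\ge0$. In [1] and [2], $p_i$ is written $\partial D/\partial r_i$.

**Definition:** A used link $(m,n)$ is *improper* if $p_m\le p_n$. The set $B(i;\phi)$ of nodes *blocked* at $i$ consists of those $\ell\in O(i)$ with $\phi_{i\ell}=0$ for which either $p_i\le p_\ell$, or an improper link leaves $\ell$ or a node downstream of $\ell$.

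(In our copy of the report [2] the inequality defining an improper link appears reversed. This is evidently a misprint: every used link into the destination would be improper, so no node could acquire a new next hop other than the destination. We take the direction used in [1].)

At iteration $k$ a set $J_k$ of destinations is updated. For $j\in J_k$ and each $i\ne j$ we set $\phi_i^{k+1}=\phi_i^k+\Delta\phi_i^k$, where $\Delta\phi_i^k$ is any solution $v$ of
$$
\begin{aligned}
&\text{minimize}&&(\delta_i^k)^Tv+\frac{t_i^k}{2\alpha}\,v^TM_i^kv\\
&\text{subject to}&&\phi_i^k+v\ge0,\qquad \sum_\ell v_\ell=0,\qquad v_\ell=0\ \text{ for }\ell\in B(i;\phi^k).
\end{aligned}\tag{5}
$$
Here $\alpha>0$ is the stepsize, $M_i^k$ is a symmetric matrix that may depend on $j$, and $t^k,\delta^k$ are evaluated at $\phi^k$. For $j\notin J_k$ we set $\Delta\phi_i^k=0$.

We assume that, for some integer $\tau$, every destination is updated at least once in any $\tau$ consecutive iterations. The all-at-once version of [2] has $\tau=1$. In the one-at-a-time version the destinations are taken cyclically and $\tau$ is their number.

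The following result contains Proposition 2 of [2].

**Proposition:** Let $\phi^0$ be loopfree with $D(\phi^0)\le D_0<\infty$. Suppose there are $\lambda,\Lambda>0$ such that all matrices in (5) satisfy:

a) Every entry of $M_i^k$ has absolute value at most $\Lambda$.

b) $v^TM_i^kv\ge\lambda|v|^2$ whenever $\sum_\ell v_\ell=0$ and $v$ vanishes on $B(i;\phi^k)$.

Then there is $\bar\alpha>0$, depending only on the network, the link costs, $D_0$ and $\lambda$, such that for every $\alpha\in(0,\bar\alpha]$ all iterates are loopfree and
$$D(\phi^{k+1})\le D(\phi^k)\quad\text{for all }k,\qquad \lim_{k\to\infty}D(\phi^k)=\min_{\phi\in\Phi}D(\phi).$$
Moreover, all limit points of $\{\phi^k\}$ solve (3).

To specify $\bar\alpha$, note that each $D_{i\ell}$ is bounded below and tends to infinity at $C_{i\ell}$. Hence there are $U_{i\ell}\in[0,C_{i\ell})$ such that $\sum D_{i\ell}(F_{i\ell})\le D_0$ implies $F_{i\ell}\le U_{i\ell}$ on every link. Choose positive $\rho,c,W,H$ such that, for every link, $U_{i\ell}+\rho<C_{i\ell}$ and
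$$c\le D'_{i\ell}\le W,\qquad D''_{i\ell}\le H\qquad\text{on }[0,U_{i\ell}+\rho]. \tag{6}$$
We prove the Proposition with
$$\bar\alpha=\frac{\lambda}{2N^3L}\,\min\Big\{\frac{\rho}{W},\frac1H\Big\}. \tag{7}$$

## 3. A Descent Estimate Based on the Smaller of Two Traffic Levels

In this section $\phi$ is a loopfree routing with $D(\phi)\le D_0$, and $\bar\phi=\phi+\Delta\phi$ is the result of one iteration. Unmarked quantities belong to $\phi$, barred quantities belong to $\bar\phi$, and $\Delta$ denotes the change from the former to the latter.

### Two Preliminary Facts

**Lemma 1:** For any $\hat\phi\in\Phi$, with flows $\hat f$ and $\hat F$,
$$w^T(\hat F-F)=\sum_j\sum_{(i,\ell)}\hat f_{i\ell}(\delta_{i\ell}-p_i). \tag{8}$$

**Proof:** Multiply the conservation equation $\sum_\ell\hat f_{i\ell}-\sum_m\hat f_{mi}=r_i$ by $p_i$ and sum over $i$. Since $p_j=0$, this gives $\sum_{(i,\ell)}\hat f_{i\ell}(p_i-p_\ell)=r^Tp$. The right side of (8) therefore equals $w^T\hat F-\sum_jr^Tp$. For $\hat\phi=\phi$ it vanishes by (4), so $\sum_jr^Tp=w^TF$. Q.E.D.

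**Lemma 2:** For each destination, the links used by $\phi$ or $\bar\phi$ together contain no directed cycle. In particular $\bar\phi$ is loopfree.

**Proof:** Call a link *new* if it is used by $\bar\phi$ but not by $\phi$. If $(i,\ell)$ is new, then $\ell\notin B(i;\phi)$ although $\phi_{i\ell}=0$. Hence $p_i>p_\ell$, and $p$ decreases strictly along every path from $\ell$ whose links are used by $\phi$. A cycle would have to contain a new link, because $\phi$ is loopfree. Cutting it at its new links, we see that $p$ decreases strictly all the way around, which is impossible. Q.E.D.

### The Change in Flow and Cost

Define
$$s_i=\min\{t_i,\bar t_i\},\qquad S_j=\sum_is_i\|\Delta\phi_i\|,\qquad S=\sum_jS_j .$$

**Lemma 3:** We have $\|\Delta F\|\le NS$. Also $t_i\|\Delta\phi_i\|\le3S$ for every destination and node.

**Proof:** Fix a destination $j$. Let $\psi_i=\bar\phi_i$ if $\bar t_i\ge t_i$, and $\psi_i=\phi_i$ otherwise. In either case
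$$\Delta f_{i\ell}=\bar t_i\bar\phi_{i\ell}-t_i\phi_{i\ell}=s_i\Delta\phi_{i\ell}+\Delta t_i\,\psi_{i\ell}. \tag{9}$$
For $\ell\ne j$ we have $\Delta t_\ell=\sum_i\Delta f_{i\ell}$. Thus $\Delta t=u+P(\psi)^T\Delta t$, where $u_\ell=\sum_is_i\Delta\phi_{i\ell}$. The routing $\psi$ is loopfree by Lemma 2, so $\Delta t=Q(\psi)^Tu$, and (1) gives
$$|\Delta t_i|\le\|u\|\le S_j\qquad\text{for all }i.$$
Now (9) yields $\|\Delta f\|\le S_j+(N-1)S_j$, and summing over $j$ proves the first claim. The second follows from $t_i\le s_i+|\Delta t_i|$ and $\|\Delta\phi_i\|\le2$. Q.E.D.

For every destination and node, define the *gain*
$$g_i=-\delta_i^T\Delta\phi_i=p_i-\sum_\ell\bar\phi_{i\ell}\delta_{i\ell}. \tag{10}$$
The optimal value of (5) is nonpositive, since $v=0$ is feasible. Condition b) of the Proposition therefore gives
$$g_i\ge\frac{\lambda t_i}{2\alpha}|\Delta\phi_i|^2\ge0. \tag{11}$$
This also holds for destinations that are not updated, since then $\Delta\phi_i=0$.

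**Lemma 4:** If $0<\alpha\le\bar\alpha$, then
$$D(\bar\phi)\le D(\phi)-\frac H2(NS)^2. \tag{12}$$

**Proof:** Put $\kappa=\lambda/(2\alpha N^3L)$, so that $\kappa\ge\max\{W/\rho,H\}$ by (7). Apply Lemma 1 with $\hat\phi=\bar\phi$, then (11) and $t_i\bar t_i\ge s_i^2$, and then the Cauchy–Schwarz inequality to the at most $NL$ terms $s_i|\Delta\phi_{i\ell}|$ of $S$. We obtain
$$-w^T\Delta F=\sum_j\sum_i\bar t_ig_i\ \ge\ \frac\lambda{2\alpha}\sum_j\sum_is_i^2|\Delta\phi_i|^2\ \ge\ \kappa(NS)^2. \tag{13}$$
By (6) and Lemma 3 the left side is at most $WNS$. Hence $\|\Delta F\|\le NS\le W/\kappa\le\rho$, so the bounds (6) hold on the whole segment from $F$ to $\bar F$. Taylor's theorem in the link flows gives
$$D(\bar\phi)-D(\phi)\le w^T\Delta F+\frac H2|\Delta F|^2\le\Big(\frac H2-\kappa\Big)(NS)^2,$$
and (12) follows from $\kappa\ge H$. Q.E.D.

## 4. A Convergence Argument Based on Policy Improvement

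We now prove the Proposition. Fix $\alpha\in(0,\bar\alpha]$, and let $S^k$ and $g^k$ refer to the step from $\phi^k$ to $\phi^{k+1}$. By Lemmas 2 and 4 and induction, every $\phi^k$ is loopfree and $D(\phi^k)$ is nonincreasing. Since $D$ is bounded below, (12) gives $S^k\to0$. By Lemma 3 and (6),
$$w^{k+1}-w^k\to0. \tag{14}$$

### Each Update Uses Only Nearly Best Unblocked Neighbors

Put $\epsilon_k=6\Lambda S^k/\alpha$, so that $\epsilon_k\to0$. For a destination in $J_k$ and $\ell,m\in O(i)$ we claim that
$$\delta^k_{i\ell}\le\delta^k_{im}+\epsilon_k\qquad\text{if }\ \phi^{k+1}_{i\ell}>0\ \text{ and }\ m\notin B(i;\phi^k). \tag{15}$$
Indeed, neither $\ell$ nor $m$ is blocked, so shifting a small amount from coordinate $\ell$ of $\Delta\phi_i^k$ to coordinate $m$ preserves feasibility in (5). By optimality, coordinate $\ell$ of the gradient
$$\delta_i^k+\frac{t_i^k}{\alpha}M_i^k\Delta\phi_i^k$$
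is at most coordinate $m$. By Lemma 3 and condition a) of the Proposition, each coordinate of the second term has absolute value at most $3\Lambda S^k/\alpha$. This proves (15).

### Intervals of Nearly Constant Marginal Delays

Subtracting (4) at time $k+1$ from (10) at time $k$ and rearranging, we have for every destination
$$p_i^k-p_i^{k+1}=g_i^k+\sum_\ell\phi_{i\ell}^{k+1}\big[(w_{i\ell}^k-w_{i\ell}^{k+1})+(p_\ell^k-p_\ell^{k+1})\big]. \tag{16}$$
Solving this system and using (1) and (14), we get
$$p^k-p^{k+1}=Q(\phi^{k+1})\,g^k+o(1). \tag{17}$$

Let $V^k=\sum_j\sum_ip_i^k$ and $G^k=\sum_j\sum_ig_i^k$. Since $g^k\ge0$ and $Q\ge I$ entrywise, (17) implies
$$V^k-V^{k+2\tau}\ge G^k+\dots+G^{k+2\tau-1}-o(1).$$
If the sum of gains on the right stayed above a positive constant for all large $k$, then $V^k$ would eventually be negative, contrary to $p\ge0$. Hence there is an infinite set $K$ of indices such that
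$$G^k+\dots+G^{k+2\tau-1}\to0\qquad\text{as }k\to\infty,\ k\in K. \tag{18}$$

From here on, $o(1)$ refers to $k\to\infty$ in $K$. By (18), all gains in the interval $[k,k+2\tau-1]$ are $o(1)$. By (1), (14) and (17), the quantities $w$, $p$ and $\delta$ vary by $o(1)$ over this interval.

### Two Consecutive Updates

Fix a destination $j$. For $k\in K$, let $a<b$ be the first two iterations in $[k,k+2\tau-1]$ at which $j$ is updated. For this destination, $\phi^b=\phi^{a+1}$.

*The first update removes all improper links.* Suppose $\phi^b_{i\ell}>0$. Nodes $m$ with $\phi^a_{im}>0$ are not blocked at time $a$, so we may average (15) at time $a$ over $m$ with weights $\phi^a_{im}$. By (4) and (6),
$$c+p_\ell^a\le\delta^a_{i\ell}\le p_i^a+\epsilon_a .$$
Therefore $p_i^b-p_\ell^b\ge c-o(1)$. So for all large $k\in K$, the routing $\phi^b$ has no improper link for destination $j$.

*The second update gives the optimality condition.* Take such a $k$ and any $m\in O(i)$. If $m\in B(i;\phi^b)$, then the absence of improper links forces
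$$p_i^b\le p_m^b\le\delta^b_{im}.$$
If $m\notin B(i;\phi^b)$, we average (15) at time $b$ over $\ell$ with weights $\phi^{b+1}_{i\ell}$. By (10),
$$p_i^b-g_i^b\le\delta^b_{im}+\epsilon_b .$$
In both cases $\delta^b_{im}-p_i^b\ge-o(1)$. Passing from time $b$ back to time $k$, we conclude that
$$\delta^k_{im}-p_i^k\ge-o(1) \tag{19}$$
for every destination $j$ and every link $(i,m)$ with $i\ne j$.

### Completion of the Proof

Fix any $\hat\phi\in\Phi$ of finite cost. Convexity of the link costs, Lemma 1 and (19) give
$$D(\hat\phi)-D(\phi^k)\ \ge\ (w^k)^T(\hat F-F^k)=\sum_j\sum_{(i,m)}\hat f_{im}(\delta^k_{im}-p_i^k)\ \ge\ -o(1).$$
Since $D(\phi^k)$ is nonincreasing and $\hat\phi$ is arbitrary, the whole sequence $D(\phi^k)$ converges to $\inf_\Phi D$.

Finally, the iterates lie in a product of simplices, so they have limit points. Let $\phi^*$ be any one of them. Far enough along a subsequence converging to $\phi^*$, every link used by $\phi^*$ is used by $\phi^k$. Thus $\phi^*$ is loopfree and belongs to $\Phi$. By (1) and (2), $F$ is given on the loopfree routings by a fixed polynomial in $\phi$. Hence $F^k\to F^*$ along the subsequence, and $F^*_{i\ell}\le U_{i\ell}<C_{i\ell}$. Continuity of the link costs gives $D(\phi^*)=\inf_\Phi D$. The infimum is therefore attained, and every limit point is optimal. Q.E.D.
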